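# On the Stability Radius of Neural Networks in Open Federated Learning Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study open federated learning (FL) systems that train a ReLU network with cross-entropy and weight decay $\lambda$ while clients join and leave arbitrarily. Existing stability guarantees for such systems require strong convexity. We associate with each architecture an exponent $\alpha\in[1/2,\infty]$, determined by its input-output paths, and prove that the stability radius is $O(\lambda^{-\alpha})$. We prove a matching lower bound when the paths are distinguished by their ReLU layers and the width and number of classes are large enough. Plain convolutional networks have $\alpha=1/2$, one residual block gives $\alpha=1$, and $d$ nested skip connections give $\alpha=3^{d-1}$. Two residual blocks in series give $\alpha=\infty$. In that case, clients with bounded data can make the weights grow exponentially despite weight decay, from an open set of initial models and for arbitrarily small learning rates.

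## I. Introduction

In federated learning [2], clients take gradient steps on their own data and a server periodically averages their models. In an *open* system the clients change during training, so there is no fixed objective. The basic requirement is then stability: the model should stay bounded no matter who joins or leaves.

Sun, Fernando, Chen and Shahrampour [1] formulated this requirement for FL and bounded the stability radius for smooth, strongly convex losses. They also trained a convolutional network with $\ell_2$-regularized cross-entropy. Its norm settled, which led them to suggest that non-convex models of this kind are stable too.

For a fixed objective, weight decay keeps gradient flow bounded, because the objective decreases and dominates $\frac\lambda2\|\theta\|^2$. That argument is unavailable in an open system. We show that stability then depends on how the layers are connected. A skip connection allows changing clients to increase the norm of the layers it bypasses, at a rate set by the size of the other layers. Two residual blocks in series can therefore enlarge each other indefinitely.

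Our contributions are the following.

- **[Stability without convexity]** We prove that plain convolutional networks are stable, as suggested in [1], with an explicit radius (Theorem 2). We then bound the radius of a general architecture through a combinatorial exponent (Theorem 3).
- **[Exact order of the radius]** We construct sequences of clients that attain this exponent (Theorem 4). This is the main result.
- **[Instability of residual networks]** Residual networks [4] without normalization and with at least two blocks are unstable for every sufficiently small $\lambda$, once the width and number of classes are large enough (Corollary 5).

### A. Related Work

**Open systems.** Hendrickx and Rabbat [3] proved stability of decentralized gradient descent under arbitrary changes of strongly convex objectives, and [1] treats stochastic local updates. For linear classifiers, boundedness under arbitrary presentation of finitely many examples goes back to the perceptron [5]. Barakat et al. [6] show that online gradient descent on a reparameterized convex problem can have linear regret, through a nonzero circulation on a compact domain. We know of no earlier determination of the stability radius of neural networks.

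**Scaling identities.** Euler's identity for homogeneous networks and the resulting balance laws are well known [7], [8]. They extend to weight decay [9], biases [10] and residual networks [11]. Theorem 2 is a short consequence of such identities. Theorems 3 and 4 address the layers that these identities do not bound. Finite-time bounds for residual networks on a fixed data set appear in [12].

**Paths and identifiability.** We use the standard expansion of a network over its paths [13], [14]. Our upper bound is a small-gain argument in the spirit of [15]. Our lower bound uses the idea that decision boundaries reveal a network's parameters, as in model extraction [16]. We need a first-order version that is uniform as the layers grow at different rates, and we prove it here.

## II. Problem Formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf B(a,\rho)$ for a closed ball, $e_i$ for a standard basis vector and $\mathbf 1$ for a vector of ones. The ReLU is denoted by $\sigma$. Vector inequalities are coordinatewise, and $x^p=\prod_jx_j^{p_j}$.

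### A. Federated Learning Setup

A network with parameters $\theta=(W_1,\dots,W_n)$ maps an input $a$ to logits $z(\theta;a)\in\mathbb R^K$. Let $\pi=\operatorname{softmax}(z)$. Client $i$ holds a finitely supported distribution $\mathcal D_i$ of labeled examples with $\|a\|\le1$. Its objective is
$$f_i(\theta)=\mathbb E_{(a,y)\sim\mathcal D_i}[-\log\pi_y(\theta;a)]+\tfrac\lambda2\|\theta\|^2 .$$
A local SGD step is
$$\theta^+=(1-\eta\lambda)\theta-\eta g,\tag{1}$$
where $g=(g_1,\dots,g_n)$ is a convex combination of cross-entropy gradients of examples at $\theta$. This includes both minibatch and full gradients.

### B. Open Federated Learning Architecture

We use the protocol of [1]. In each round, the eligible clients take $H$ local steps. The server then broadcasts a weighted average of some of their models. Clients may leave at any time, and a newcomer becomes eligible when it receives a broadcast. A *run* is any execution of this protocol with $\|\theta^{(0)}\|\le r$.

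### C. Stability in Open FL Systems

**Definition 1.** Let $R(\lambda,\eta)$ be the supremum of $\|\theta\|$ over all server and client models in all runs. The *stability radius* is $R(\lambda)=\limsup_{\eta\to0}R(\lambda,\eta)$. The system is *stable* if $R(\lambda)<\infty$.

The bound holds along every sample path and at all times, so it also controls second moments, the quantity studied in [1]. Taking $\eta\to0$ excludes divergence caused only by a large learning rate.

### D. Technical Assumptions

**Assumption 1.** The network is a directed acyclic graph with one input node and one output node, and every edge lies on a path between them. Each node sums its incoming edges. An edge is one of the following.

- A *layer*: a map bilinear in its own parameter $W_j$ and in its input.
- A *fixed map* $h\mapsto D(h)h$, where the matrices $D(h)$ are uniformly bounded and backpropagation uses $D(h)$ as the Jacobian.

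This covers dense and convolutional layers, ReLU, max and average pooling, and skip connections. A bias is a layer that reads a constant coordinate appended to the input.

Only the lower bound needs the next assumption. Call a ReLU edge *inner* if it does not touch the input node and every other edge at its endpoints is a layer. The ReLU in $h+V\sigma(Wh)$ is an example.

**Assumption 2.** The only edge into the output node is a $K\times m$ matrix, called the head. All other nodes carry vectors in $\mathbb R^m$. Every other edge is a trainable $m\times m$ matrix, the identity or a ReLU. Distinct input-output paths traverse distinct sets of inner ReLUs.

Multilayer perceptrons and densely connected networks satisfy Assumption 2. So do residual networks with basic or three-layer branches, with or without ReLUs on the residual stream.

## III. Main Results

### A. System-wide Stability

For $b\in\mathbb R^n$ with $b\ge0$, put $V_b(\theta)=\sum_jb_j\|W_j\|^2$. The following pathwise counterpart of [1, Proposition 1] reduces stability to local steps.

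**Proposition 1.** *Let $\eta\lambda\le1$ and $\Gamma,\epsilon\ge0$. Suppose that every local step up to some iteration satisfies*
$$-\textstyle\sum_jb_j\langle g_j,W_j\rangle\le\Gamma,\qquad \eta V_b(g)\le\epsilon .$$
*Then every model up to that iteration satisfies $V_b\le B:=\max\{V_b(\theta^{(0)}),(\Gamma+\epsilon)/\lambda\}$.*

*Proof.* If $V_b(\theta)\le B$, then (1) gives
$$V_b(\theta^+)\le(1-\eta\lambda)^2B+2\eta(1-\eta\lambda)\Gamma+\eta\epsilon\le(1-\eta\lambda)^2B+\eta(2-\eta\lambda)\lambda B=B .$$
Averaging preserves the bound because $V_b$ is convex. Newcomers start from a broadcast model. ∎

### B. Open FL System Stability: Plain Networks

Let $\omega>0$ solve $\omega e^\omega=(K-1)/e$. For ten classes, $\omega\approx1.10$.

**Theorem 2.** *Consider a chain of $d$ dense or convolutional layers, with or without biases, separated by fixed maps as in Assumption 1. For every $\lambda>0$,*
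$$R(\lambda)^2\le d\,\max\{r^2,\ \omega/\lambda\}.$$

This applies to local SGD on the convolutional architecture of [1]. The bound does not depend on the widths, the number of clients or the number of local steps.

### C. Open FL System Stability: General Architectures

Let $\mathcal P$ be the set of input-output paths. For a path $p$, we also write $p\in\{0,1\}^n$ for the indicator of its layers. Given $c\in\mathbb R^{\mathcal P}$, define the *flux* through layer $j$ by
$$\hat c_j=\sum_{p\in\mathcal P}c_p\,p_j .$$

**Definition 2.** A set $\mathcal Q\subseteq\mathcal P$ *carries a circulation through layer $j$* if some $c$ supported on $\mathcal Q$ satisfies
$$\textstyle\sum_pc_p=0,\qquad \hat c\ge0,\qquad \hat c_j>0 .$$
A vector $w\in[0,\infty)^n$ is *sustainable* if, for every $j$ with $w_j>1/2$, the set $\{p:\langle p,w\rangle\ge2w_j-1\}$ carries a circulation through $j$. The *exponent* of the architecture is
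$$\alpha=\sup\{\max_jw_j:\ w\text{ sustainable}\}\in[1/2,\infty].$$

To interpret this, suppose $\|W_j\|\approx\lambda^{-w_j}$. Weight decay removes squared norm from layer $j$ at a rate of order $\lambda^{1-2w_j}$. The loss gradient supplies it at a rate $2\hat c_j$, where $|c_p|\lesssim\lambda^{-\langle p,w\rangle}$ and $\sum_pc_p\le\omega$. A layer with $w_j>1/2$ must therefore be fed by large path contributions that cancel in the logits.

The sustainable vectors form a finite union of closed rational polyhedra, so $\alpha$ can be computed by finitely many linear programs.

**Theorem 3.** *Let Assumption 1 hold and let $\alpha<\infty$. There is a constant $C$, depending only on the network and $r$, such that*
$$R(\lambda)\le\sqrt n\,(C/\lambda)^\alpha\qquad\text{for all }\lambda\in(0,1].$$

**Theorem 4.** *Let Assumption 2 hold, with $L$ inner ReLUs, width $m\ge m_0$ and $K=m+1$ classes, where $m_0=O((L+2)^2\log(L+2))$. There are $\lambda_0>0$ and a nonempty open set $\mathcal U\subset\mathbf B(0,2\sqrt{nm})$ such that the following holds for all $\lambda\in(0,\lambda_0)$ and $\theta^{(0)}\in\mathcal U$.*

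*(i) If $H=1$ and $0<\eta\le1/(3\lambda)$, there is a sequence of clients, one per round and using full gradients, for which the model after $k$ rounds satisfies*
$$\|\theta^{(k)}\|\ge\min\{(1+\eta\lambda)^k,\ (\lambda_0/\lambda)^\alpha\}\qquad\text{for all }k.$$

*(ii) Let $H$ be arbitrary and let $R'<(\lambda_0/\lambda)^\alpha$. For all sufficiently small $\eta$, some sequence of clients using full gradients drives the model out of $\mathbf B(0,R')$. With independently sampled minibatches, this happens with probability tending to one as $\eta\to0$.*

In this setting, with $r\ge2\sqrt{nm}$, the system is stable for every $\lambda\in(0,1]$ **if and only if** $\alpha<\infty$. In that case $R(\lambda)=\Theta(\lambda^{-\alpha})$ as $\lambda\to0$.

The proofs are in Section VI. Section VI-E extends part (i) to larger widths, more classes, biases and convolutions.

## IV. Examples

A *branch* is a map $h\mapsto V\sigma(Wh)$. The networks in (b)–(d) begin with a trainable input layer and end with a trainable head.

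**Corollary 5.** *The exponent takes the following values.*

| | Architecture | $\alpha$ |
|---|---|---|
| (a) | Contracting all fixed edges leaves no directed cycle or loop | $1/2$ |
| (b) | One residual block $h+V\sigma(Wh)$ | $1$ |
| (c) | $d$ nested skips: $\Phi_d=\mathrm{id}+B_d'\circ\Phi_{d-1}\circ B_d$, with branches $B_d,B_d'$ and $\Phi_0=\mathrm{id}$ | $3^{d-1}$ |
| (d) | At least two residual blocks in series, each branch having at least two layers | $\infty$ |

Case (a) includes plain networks, densely connected networks, and residual networks whose shortcuts are all trainable. Case (c) has the wiring of a U-Net with additive skips.

*Proof.* (a) Choose a function on the nodes that is constant along fixed edges and strictly increasing along layers. Let $b_j>0$ be its increment along layer $j$. Then $\langle b,p\rangle$ is the same for all paths. Hence $\sum_pc_p=0$ gives $\langle b,\hat c\rangle=0$, and there is no circulation.

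(b) The input layer and the head lie on every path, so no circulation passes through them and their exponents are at most $1/2$. A circulation through the branch must use the skip path. This forces $2w_j-1\le1$, and $w=(\frac12,1,1,\frac12)$ is sustainable.

(c) Number the levels from the outside, and let $p^{(i)}$ be the path that enters exactly levels $1,\dots,i$. A circulation through level $i$ must use some $p^{(i')}$ with $i'<i$, and $p^{(i)}-p^{(i-1)}$ is such a circulation. The constraint at level $i$ is therefore $2w_j\le1+\langle p^{(i-1)},w\rangle$. At the largest solution, the right side equals $2$ for $i=1$. It triples at each level, because a level has four layers. Thus $w_j=3^{i-1}$ at level $i$.

(d) Put $w_j=\tau$ on the layers of two blocks and $w_j=0$ elsewhere. The path through both blocks, minus the path through only one, is a circulation through the other. Both paths have $\langle p,w\rangle\ge2\tau$. So $w$ is sustainable for every $\tau$. ∎

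## V. Conclusions

Weight decay stabilizes plain networks in open FL systems, but it does not stabilize residual networks with two or more blocks. One exponent describes both cases and the polynomial radii between them. Making the shortcuts trainable and subject to weight decay restores the radius $O(\lambda^{-1/2})$.

The lower bounds are worst-case statements, and the clients are chosen with knowledge of the initial model. They do not cover binary classification or i.i.d. arrivals. Normalization layers and adaptive local optimizers are outside both bounds.

## References

[1] Y. Sun, H. Fernando, T. Chen and S. Shahrampour, "On the stability analysis of open federated learning systems," *American Control Conference*, 2023. arXiv:2209.12307.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

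[3] J. M. Hendrickx and M. G. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," *IEEE CDC*, 2020.

[4] K. He, X. Zhang, S. Ren and J. Sun, "Deep residual learning for image recognition," *CVPR*, 2016.

[5] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, 1970.

[6] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis, "Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback," arXiv:2605.26373, 2026.

[7] S. S. Du, W. Hu and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," *NeurIPS*, 2018.

[8] K. Lyu and J. Li, "Gradient descent maximizes the margin of homogeneous neural networks," *ICLR*, 2020.

[9] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka, "Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics," *ICLR*, 2021.

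[10] D. Kunin, A. Yamamura, C. Ma and S. Ganguli, "The asymmetric maximum margin bias of quasi-homogeneous neural networks," *ICLR*, 2023.

[11] S. Marcotte, R. Gribonval and G. Peyré, "Transformative or conservative? Conservation laws for ResNets and Transformers," *ICML*, 2025.

[12] P. Marion, Y.-H. Wu, M. E. Sander and G. Biau, "Implicit regularization of deep residual networks towards neural ODEs," arXiv:2309.01213, 2023.

[13] A. Veit, M. Wilber and S. Belongie, "Residual networks behave like ensembles of relatively shallow networks," *NeurIPS*, 2016.

[14] P. Stock and R. Gribonval, "An embedding of ReLU networks and an analysis of their identifiability," *Constructive Approximation*, 2023.

[15] S. Dashkovskiy, B. Rüffer and F. Wirth, "An ISS small gain theorem for general networks," *Math. Control Signals Systems*, 2007.

[16] N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez and A. Shamir, "Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting," *EUROCRYPT*, 2025.

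[17] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

## VI. Omitted Proofs

### A. Proof of Theorem 2

Both upper bounds rest on the following lemma.

**Lemma 6.** *Let $b\ge0$ and $s\ge0$, and suppose $\langle b,p\rangle=s$ for all $p\in\mathcal Q$. If $\|W_j\|\le X_j$ for all $j$, then every $g$ in (1) satisfies*
$$-\sum_jb_j\langle g_j,W_j\rangle\le s\omega+C'\sum_{p\notin\mathcal Q}X^p,$$
*where $C'$ depends only on the network, $b$ and $s$.*

*Proof.* It suffices to treat one example $(a,y)$. Freeze the matrices $D(h)$ at their values in the forward pass. Then $z=\sum_pz_p$, where $z_p$ is linear in each layer of $p$, does not involve other layers, and has norm $O(X^p)$. Backpropagation differentiates this frozen expression, so
$$-\sum_jb_j\langle g_j,W_j\rangle=\sum_p\langle b,p\rangle\langle e_y-\pi,z_p\rangle=s\langle e_y-\pi,z\rangle+\sum_{p\notin\mathcal Q}(\langle b,p\rangle-s)\langle e_y-\pi,z_p\rangle .$$
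Since $\|e_y-\pi\|\le\sqrt2$, the last sum has the required size.

Put $u_i=z_y-z_i$ for $i\ne y$. Then
$$\langle e_y-\pi,z\rangle=\frac{\sum_iu_ie^{-u_i}}{1+\sum_ie^{-u_i}} .$$
This is at most $\omega$, because $\sum_i(u_i-\omega)e^{-u_i}\le(K-1)e^{-\omega-1}=\omega$. ∎

*Proof of Theorem 2.* For $l\le d$, let $b^{(l)}$ be the indicator of the $l$-th weight tensor together with the biases of layers $l,\dots,d$. Every path contains exactly one of these parameters. Lemma 6 with $\mathcal Q=\mathcal P$ therefore allows $\Gamma=\omega$ in Proposition 1.

Fix $\epsilon>0$ and let $B=\max\{r^2,(\omega+\epsilon)/\lambda\}$. Let $G$ bound the gradients on $\{\|\theta\|^2\le dB\}$, and take $\eta\le\min\{1/\lambda,\epsilon/G^2\}$. We have $\|\theta\|^2\le\sum_lV_{b^{(l)}}(\theta)$. By Proposition 1 and induction over the iterations, every model satisfies $V_{b^{(l)}}\le B$ for all $l$, and hence $\|\theta\|^2\le dB$. Now let $\epsilon\to0$. ∎

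### B. Proof of Theorem 3

Suppose $\mathcal Q$ carries no circulation through $j$. Then the subspace $\operatorname{span}\{p-q:p,q\in\mathcal Q\}$ contains no nonnegative vector with positive $j$-th coordinate. By Farkas' lemma, its orthogonal complement contains some $b\ge0$ with $b_j=1$. Thus $\langle b,p\rangle$ equals a constant $s\ge0$ on $\mathcal Q$, where we take $s=0$ if $\mathcal Q$ is empty. Fix one such $b$ for each of the finitely many pairs $(\mathcal Q,j)$ of this kind.

Let $X_j$ be the largest value of $\|W_j\|$ among all models up to a given iteration. Suppose that $\eta\lambda\le1$ and that all steps so far satisfy $\eta V_b(g)\le1$ for each chosen $b$. Lemma 6 and Proposition 1 then give, for each such pair,
$$X_j^2\le t\,\max\Big\{1,\ \max_{p\notin\mathcal Q}X^p\Big\},\qquad t=C/\lambda,\tag{2}$$
where $C\ge2$ depends only on the network and $r$.

Define $w_j=\max\{0,\log_tX_j\}$. We claim that $w$ is sustainable. Otherwise there is a $j$ with $w_j>1/2$ such that $\mathcal Q=\{p:\langle p,w\rangle\ge2w_j-1\}$ carries no circulation through $j$. For $p\notin\mathcal Q$ we have $X^p\le t^{\langle p,w\rangle}<t^{2w_j-1}$, and also $1<t^{2w_j-1}$. Then (2) gives $X_j^2<t^{2w_j}=X_j^2$, a contradiction. Hence $X_j\le t^\alpha$ for all $j$.

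Gradients are bounded on the set $\{\max_j\|W_j\|\le t^\alpha\}$. Choose $\eta\le1/\lambda$ so small that $\eta V_b(g)\le1$ there for each chosen $b$. If all models before an iteration lie in this set, the argument above shows that the models after it do too. The same argument, with no steps taken, covers the initial model. Induction completes the proof. ∎

### C. Proof of Theorem 4

We first give each inner ReLU its own coordinate system. Put $\varepsilon=1/(20(L+7))$.

**Lemma 7.** *There is $m_0=O((L+2)^2\log(L+2))$, with $m_0\ge L+3$, such that for $m\ge m_0$ and $K=m+1$ there exist orthogonal $m\times m$ matrices $Q_0=I,Q_1,\dots,Q_L$ and a $K\times m$ matrix $S$ with these properties:*

1. *$Q_l\mathbf 1=\mathbf 1$ for all $l$.*
2. *$S^\top S=I$, $S^\top\mathbf 1=0$, and all entries of $S\mathbf 1$ lie in $[-1,1]$.*
3. *Any two rows from different matrices in this list have inner product at most $\varepsilon$ in modulus.*

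*Proof.* There is a vector in $\mathbb R^K$ with sum zero, norm $\sqrt m$ and entries in $[-1,1]$. For even $K$, use entries $\pm\sqrt{m/K}$. For odd $K$, use entries $\pm1$ and one zero. Let $S_0$ be an isometry from $\mathbb R^m$ onto the sum-zero subspace that sends $\mathbf 1$ to this vector.

Draw $Q_1,\dots,Q_{L+1}$ independently and uniformly from the orthogonal matrices fixing $\mathbf 1$, and put $S=S_0Q_{L+1}$. For two rows from different matrices, the components along $\mathbf 1$ contribute at most $1/m$ to the inner product. By the spherical cap bound [17], the remaining contribution exceeds $\varepsilon/2$ in modulus with probability at most $2e^{-(m-1)\varepsilon^2/8}$. A union bound over at most $(L+2)^2(m+1)^2$ pairs finishes the proof. ∎

Write the head as $SW_n+\mathbf 1v^\top$, with $W_n$ square. The second term shifts all logits equally, so it does not affect the cross-entropy and receives no gradient from it. Since $S$ is an isometry, (1) induces the same update on $W_n$. We may therefore treat all layers as square and obtain the logits by applying the fixed matrix $S$ to the output.

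Assign the frame $Q(v)=Q_l$ to both endpoints of the $l$-th inner ReLU, and $Q(v)=I$ to every other node. For a layer $j$ from $u$ to $v$, put $\Theta_j=Q(v)Q(u)^\top$.

Call $\theta$ *regular with scale* $x\in(0,\infty)^n$ if each $W_j=O_jT_j$, where

- $O_j$ is orthogonal and $\|O_j-\Theta_j\|<\delta$;
- $T_j$ is symmetric with eigenvalues in $(e^{-\delta}x_j,e^\delta x_j)$.

The next lemma fixes $\delta$. It shows that clients can produce every flux, up to a constant factor, whose size is allowed by the path weights and whose total is bounded.

**Lemma 8.** *There are $\delta\in(0,1/10]$, $\gamma>0$ and $A\ge1$, depending only on the network, with the following property. Let $\theta$ be regular with scale $x\ge\mathbf 1$, and let*
$$|c_p|\le\gamma x^p\ \text{ for all }p,\qquad\Big|\sum_pc_p\Big|\le\gamma .\tag{3}$$
*Then some client has full cross-entropy gradient $g_j=-\hat c_jW_j^{-\top}$ at $\theta$ for every $j$. On this client's data, all ReLU inputs have modulus at least $1/(2A)$.*

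We prove the lemma in Section VI-D.

**One round.** For each pair $(\mathcal Q,j)$ that admits a circulation, fix one with flux at least $1$ through $j$. Let $C_1\ge1$ bound all their coefficients in modulus. Put
$$\lambda_0=\frac{\gamma}{2nC_1},\qquad t=\frac{\lambda_0}{\lambda}>1 .$$

Let $w$ be sustainable, and let $\theta$ be regular with scale $x_j\ge t^{w_j}$. If $w_j\le1/2$, let $c^{(j)}$ be the indicator of one path through $j$. Otherwise, let $c^{(j)}$ be the chosen circulation through $j$ on $\{p:\langle p,w\rangle\ge2w_j-1\}$. Define
$$c=2\lambda\sum_jt^{2w_j}c^{(j)} .$$
On the support of $c^{(j)}$ we have $t^{2w_j}\le t\,x^p$. Only layers with $w_j\le1/2$ contribute to $\sum_pc_p$, each by at most $2\lambda t$. Hence (3) holds. Every $c^{(j)}$ has nonnegative flux, so $\hat c_j\ge2\lambda t^{2w_j}$.

For the client given by Lemma 8, the step (1) is
$$W_j^+=O_j\,\psi_j(T_j),\qquad\psi_j(s)=(1-\eta\lambda)s+\eta\hat c_j/s .$$
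Since $|s\psi_j'(s)|\le\psi_j(s)$, the map $\log s\mapsto\log\psi_j(s)$ is 1-Lipschitz. Thus $\theta^+$ is regular with scale $x_j^+=\psi_j(x_j)$.

For $\eta\lambda\le1/3$, the function $(1-\eta\lambda)s+2\eta\lambda t^{2w_j}/s$ is nondecreasing on $s\ge t^{w_j}$. Therefore
$$x_j^+\ge(1+\eta\lambda)\,t^{w_j}.\tag{4}$$

**Proof of (i).** If $w$ is sustainable and $\tau\in[0,1]$, then $\tau w$ is sustainable. Indeed, $\langle p,w\rangle\ge2w_j-1$ implies $\langle p,\tau w\rangle\ge2\tau w_j-1$. The sustainable set is also closed. Hence there is $\bar w\ge0$ with $\max_j\bar w_j=1$ such that $\tau\bar w$ is sustainable for every finite $\tau\in[0,\alpha]$. If $\alpha<\infty$, normalize a maximizer. If $\alpha=\infty$, take a limit point of an unbounded sequence after normalization.

Let $\mathcal U$ consist of the regular models with scale $\mathbf 1$ and $\|\mathbf 1v^\top\|<1$. This set is open, nonempty and contained in $\mathbf B(0,2\sqrt{nm})$. Put
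$$\tau_k=\min\{\alpha,\ k\log_t(1+\eta\lambda)\}.$$
At the model $\theta^{(k)}$, apply the one-round construction with $w=\tau_k\bar w$. The corresponding client joins before the broadcast of $\theta^{(k)}$ and leaves after returning its update.

By (4) and induction, $\theta^{(k)}$ is regular with scale $x_j\ge t^{\tau_k\bar w_j}$. Since $\|W_j\|\ge\sqrt m\,e^{-\delta}x_j\ge x_j$, we obtain $\|\theta^{(k)}\|\ge t^{\tau_k}$. This is (i).

**Proof of (ii).** Choose $R''$ with $R'<R''<t^\alpha$. Let $\bar\theta^{(k)}$ be the run from (i) with learning rate $H\eta$, stopped when its norm first reaches $R''$. It lasts $O(1/\eta)$ rounds.

Before it stops, the models are bounded and all ReLU inputs have modulus at least $1/(2A)$. Each client's objective is therefore smooth in a ball around the corresponding $\bar\theta^{(k)}$. The radius of this ball, and bounds on the first two derivatives, can be chosen independently of $k$ and $\eta$.

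Now use the same clients with $H$ local steps of size $\eta$. Inside these balls, the distance $d_k$ between the two runs satisfies
$$d_{k+1}\le(1+O(\eta))\,d_k+O(\eta^2),\qquad d_0=0 .$$
Thus $d_k=O(\eta)$ throughout. For small $\eta$, the run stays in the balls and leaves $\mathbf B(0,R')$.

With minibatches, stop the accumulated sampling error at the first exit from the balls. It is a martingale with $O(1/\eta)$ increments of size $O(\eta)$, so Doob's inequality bounds its maximum by $O(\sqrt\eta)$ in probability. Grönwall's inequality gives the same bound for the distance between the runs. ∎

### D. Proof of Lemma 8

Let $q_{l,i}$ be the rows of $Q_l$, with $q_{l,0}=0$. Let $s_y$ be the rows of $S$, so that $\langle s_y,s_{y'}\rangle=\mathbb 1_{y=y'}-1/K$.

A *pattern* is a tuple $\mathbf i=(i_1,\dots,i_L)\in\{0,\dots,m\}^L$. It switches off unit $i_l$ of the $l$-th inner ReLU, or no unit if $i_l=0$, and switches on every other ReLU unit. With these gates frozen, the logits are $SJ_{\mathbf i}(\theta)a$, where the matrix $J_{\mathbf i}$ is polynomial in $\theta$. Put $Z=\sum_px^p$.

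**Step 1: every pattern meets every decision boundary.** We claim that there are $\delta,\rho>0$ and $A\ge1$ such that the following holds for every regular $\theta$ with $x\ge\mathbf 1$ and every pattern $\mathbf i$.

**(P1)** The largest singular value of $J_{\mathbf i}/Z$ is at most $2$, and the third largest is at least $1/2$. Moreover, $\|J_{\mathbf i}^\top s_y/Z-s_y\|\le1/10$ for all $y$.

**(P2)** For any classes $y\ne y'$, there is a ball $\mathbf B(a_*,\rho)\subset\mathbf B(0,A)$ on which the network has pattern $\mathbf i$, all ReLU inputs have modulus at least $1/2$, and $y,y'$ have the two largest logits. These two logits are equal at $a_*$.

First suppose $W_j=x_j\Theta_j$. Then $J_{\mathbf i}/Z$ is a convex combination of products of the projections $I-q_{l,i_l}q_{l,i_l}^\top$. It is a contraction and fixes a subspace of dimension at least $m-L\ge3$. Its transpose moves $s_y$ by at most $L\varepsilon\le1/20$. So (P1) holds with room to spare.

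For (P2), let $h_v$ be the value at node $v$. Let $Z_v\ge1$ be the sum of $x^p$ over the paths from the input to $v$, and put $\tilde h_v=Q(v)^\top h_v/Z_v$. In these coordinates:

- each node takes a convex combination of its incoming edges;
- layers and skip connections act as the identity;
- the $l$-th inner ReLU acts as $h\mapsto Q_l^\top\sigma(Q_lh)$;
- every other ReLU acts as $\sigma$.

For $\tau\in[-2,2]$, take the input
$$a(\tau)=\mathbf 1+(7+\tau)s_y+(7-\tau)s_{y'}-2\sum_lq_{l,i_l}.$$
We show by induction along the graph that
$$\tilde h_v=\mathbf 1+(7+\tau)s_y+(7-\tau)s_{y'}-\sum_l\beta_{v,l}\,q_{l,i_l},\qquad\beta_{v,l}\in[0,2],\tag{5}$$
with $\beta_{v,l}=2$ unless the $l$-th inner ReLU is upstream of $v$.

Convex combinations preserve (5). At the entrance of the $l$-th inner ReLU we have $\beta_{v,l}=2$. Up to an error of $(14+2L)\varepsilon=1/10$, unit $i_l$ receives $-1$ and every other unit receives $1$. This ReLU therefore only replaces $\beta_{v,l}$ by a number in $[0.9,1.1]$, and it does nothing if $i_l=0$. At any other ReLU, all inputs are at least $0.9$, so it acts as the identity. This proves (5) and shows that the pattern is $\mathbf i$.

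By (5), the logit of a class $y''$, divided by $Z$, lies within $1.1$ of
$$(7+\tau)\mathbb 1_{y''=y}+(7-\tau)\mathbb 1_{y''=y'}-14/K .$$
So the normalized logits of $y$ and $y'$ exceed all others by at least $2.8$. Their difference is at least $1.8$ at $\tau=2$ and at most $-1.8$ at $\tau=-2$.

For general $\theta$, all normalized quantities are continuous functions of the input, the matrices $W_j/x_j$ and the weights in the convex combinations. These weights range over a compact set. The estimates above therefore persist with small losses, uniformly in $x$, for small $\delta$ and for inputs within a small distance $\rho$ of the segment $a([-2,2])$. The intermediate value theorem supplies $a_*$ on that segment. This proves (P1) and (P2).

**Step 2: available gradients.** Call $(\mathbf i,\zeta,a)$ *admissible* if $\zeta=s_y-s_{y'}$, the point $a$ lies in the corresponding ball from (P2), and $|\langle\zeta,J_{\mathbf i}a\rangle|\le1$. Let $\mathcal V$ be the convex hull of the vectors
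$$\pm\nabla_\theta\langle\zeta,J_{\mathbf i}(\theta)a\rangle$$
over all admissible triples. It is compact and symmetric.

At the input $a/A$, the classes $y,y'$ have the two largest logits, and these differ by at most $1$. Hence $\pi_y,\pi_{y'}\ge1/(eK)$, and $\pi\pm(e_y-e_{y'})/(eK)$ are probability vectors. Use either one as a fixed label distribution for this input. The negative cross-entropy gradient is then
$$\pm\frac1{eKA}\nabla_\theta\langle\zeta,J_{\mathbf i}(\theta)a\rangle .$$
By taking finite mixtures, every vector in $\mathcal V/(eKA)$ is the negative gradient of a client. All ReLU inputs on its data have modulus at least $1/(2A)$.

Let $\xi=(\xi_1,\dots,\xi_n)$ be a direction in parameter space, and denote differentiation along $\xi$ by a dot. By the bipolar theorem, it remains to show that
$$|\langle\zeta,\dot J_{\mathbf i}a\rangle|\le1\quad\text{for all admissible triples}\tag{6}$$
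implies
$$\Big|\sum_j\hat c_j\langle W_j^{-\top},\xi_j\rangle\Big|\le\frac1{eKA}.\tag{7}$$
Assume (6). From here on, the constants in $O(\cdot)$ depend only on the network, and not on $x$, $\theta$ or $\xi$.

**Step 3: one multiplier for each pattern.** Fix $\mathbf i$ and $\zeta$. If $\|\Delta\|\le\rho$ and $|\langle J_{\mathbf i}^\top\zeta,\Delta\rangle|\le1$, then both $a_*\pm\Delta$ are admissible. By (6), $|\langle\dot J_{\mathbf i}^\top\zeta,\Delta\rangle|\le1$.

The polar of this set of vectors $\Delta$ is the convex hull of $\mathbf B(0,1/\rho)$ and $\pm J_{\mathbf i}^\top\zeta$. Thus
$$\dot J_{\mathbf i}^\top\zeta=\mu_{\mathbf i,\zeta}\,J_{\mathbf i}^\top\zeta+O(1),\qquad|\mu_{\mathbf i,\zeta}|\le1,\tag{8}$$
where we use the same multiplier for $\zeta$ and $-\zeta$.

For three distinct classes, put $\zeta_1=s_y-s_{y'}$, $\zeta_2=s_{y'}-s_{y''}$ and $\zeta_3=-\zeta_1-\zeta_2$. Summing (8) gives
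$$(\mu_{\mathbf i,\zeta_1}-\mu_{\mathbf i,\zeta_3})J_{\mathbf i}^\top\zeta_1+(\mu_{\mathbf i,\zeta_2}-\mu_{\mathbf i,\zeta_3})J_{\mathbf i}^\top\zeta_2=O(1).$$
The matrix $[\zeta_1\ \zeta_2]$ has smallest singular value $1$. By (P1), applying $J_{\mathbf i}^\top/Z$ changes each column by at most $1/5$. The three multipliers therefore differ by $O(1/Z)$.

Any two pairs of classes are linked by at most two such comparisons. The vectors $\zeta$ span $\mathbb R^m$, and $J_{\mathbf i}=O(Z)$. Hence
$$\dot J_{\mathbf i}=\mu_{\mathbf i}J_{\mathbf i}+O(1),\qquad|\mu_{\mathbf i}|\le1 .\tag{9}$$

**Step 4: one multiplier for all patterns.** Let $\mathbf i$ and $\mathbf i'$ differ in the state of a single unit. Then $J_{\mathbf i}-J_{\mathbf i'}=uv^\top$ for vectors $u,v$ that are polynomial in $\theta$. By (9),
$$(\mu_{\mathbf i}-\mu_{\mathbf i'})J_{\mathbf i}=(\dot u-\mu_{\mathbf i'}u)v^\top+u\dot v^\top+O(1).$$
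The right side is within $O(1)$ of a matrix of rank at most two. The third singular value of $J_{\mathbf i}$ is at least $Z/2$, so $\mu_{\mathbf i}-\mu_{\mathbf i'}=O(1/Z)$.

Every pattern is at most $L$ such changes away from $(0,\dots,0)$. Hence there is a single $\mu\in[-1,1]$ with
$$\dot J_{\mathbf i}=\mu J_{\mathbf i}+O(1)\qquad\text{for all }\mathbf i.\tag{10}$$

**Step 5: isolating the paths.** Let $M_p(\theta)$ be the ordered product of the layers on $p$. Let $J(D_1,\dots,D_L)$ be the network matrix obtained by replacing the inner ReLUs by matrices $D_l$ and the other ReLUs by the identity. It is affine in each $D_l$.

Patterns correspond to $D_l\in\{I\}\cup\{I-e_ie_i^\top:1\le i\le m\}$. The zero matrix is an affine combination of these:
$$0=\sum_{i=1}^m(I-e_ie_i^\top)-(m-1)I .$$
So, for every $\chi\in\{0,1\}^L$, the matrix
$$J(\chi_1I,\dots,\chi_LI)=\sum_pM_p\prod_{l\text{ on }p}\chi_l$$
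is a linear combination of the $J_{\mathbf i}$, with coefficients independent of $\theta$. By Assumption 2, distinct paths give distinct monomials in $\chi$. Inclusion-exclusion then shows that each $M_p$ is also such a combination.

Consequently, (10) yields $\dot M_p=\mu M_p+O(1)$. Regularity gives $M_p^{-1}=O(1/x^p)$. Differentiating $\log|\det M_p|=\sum_jp_j\log|\det W_j|$, we obtain
$$\sum_jp_j\langle W_j^{-\top},\xi_j\rangle=\operatorname{tr}(M_p^{-1}\dot M_p)=m\mu+O(1/x^p).$$
Multiply by $c_p$, sum over $p$ and use (3):
$$\Big|\sum_j\hat c_j\langle W_j^{-\top},\xi_j\rangle\Big|\le m\Big|\sum_pc_p\Big|+O\Big(\sum_p\frac{|c_p|}{x^p}\Big)=O(\gamma).$$
For sufficiently small $\gamma$, this is (7). ∎

### E. Extensions of Theorem 4(i)

Up to constant factors, part (i) also holds in the following settings, starting from a suitable initial model.

**Larger widths and more classes.** Pad the inputs and all matrices with zeros. The extra units have zero forward and backward signals, so their weights remain zero. The extra classes have logit zero, while the largest original logit is nonnegative because $S^\top\mathbf 1=0$. The bounds on $\pi_y,\pi_{y'}$ in Step 2 therefore still hold. The label distribution agrees with $\pi$ on the extra classes, so their rows remain zero. Thus any width of at least $m_0$ and any $K>m_0$ suffice.

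**Biases.** Start all biases at zero. In Step 2, replace each input $a/A$ by an equal mixture of $a/A$ and $a/(2A)$, with opposite signs in the label perturbation. The two inputs have the same pattern, so their bias gradients cancel. The weight gradient is multiplied by $1/4$.

**Convolutions.** Use stride one, circular padding, global average pooling and spatially constant images. The network then acts as a dense network in which $W_j$ is the sum of the kernel's taps. Every tap receives the gradient of $W_j$. In the update $\psi_j$, the flux $\hat c_j$ is multiplied by the number of taps, which preserves (4).
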